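\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\wh}{\widehat}
\newcommand{\Ac}{A_{\mathrm c}}
\newcommand{\G}{\mathcal G}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{The Limits of Weight Independent Stability in Unconstrained\\ Platoon Centered MPC under Linear Vehicle Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies which objective functions make platoon centered model predictive control (MPC) stable however their weights are tuned. The vehicles are sampled double integrators, and all results concern the constraint free closed loop. Shen, Kammara and Du obtained such stability for horizons $p\le 3$, with stage dependent penalties on the position, speed and acceleration differences of adjacent vehicles. We show that this property is exceptional. If the accelerations themselves are penalized, then for every platoon of at least two followers and every $p\ge2$ some positive weights are destabilizing, and they may decay along the horizon as fast as one wishes. More generally, let three connected graphs specify which position, speed and acceleration differences are penalized. For each $p\ge3$, the closed loop is stable for all positive stage dependent weights if and only if the three graphs are the same tree. These examples need stage dependence. We prove that arbitrary positive definite position, speed and acceleration weight matrices that are constant along the horizon give a stable closed loop for every platoon size and every horizon, with no terminal condition and no commutativity assumption.
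\end{abstract}

\noindent\textit{Keywords}: Vehicle platoon, model predictive control, Schur stability, weight design, counterexample

\section{Introduction}

A platoon of connected and autonomous vehicles (CAVs) can be driven by solving one optimal control problem for the whole platoon at each sampling time. The designer of such a platoon centered controller chooses which errors to penalize, and then tunes many weights for ride comfort and transient response. Real-time computation favors a short prediction horizon, and distributed computation favors penalties that couple only a few vehicles. It is therefore useful to know which objective functions are stabilizing for every tuning.

General MPC theory does not answer this question. Receding horizon linear quadratic control can be unstable \cite{BGW}. The standard guarantees use a terminal cost or constraint \cite{MRRS}, a horizon that is long enough for the given weights \cite{GPSW,JH}, or weights that increase along the horizon \cite{Alamir}. More is known for platoons of double integrators. Gong, Shen and Du \cite{GSD} prove stability of a one-step MPC whose closed loop splits into scalar modes. Shen, Kammara and Du \cite{SKD} introduce a $p$-horizon model with diagonal, stage dependent weights on the differences between adjacent vehicles. They show that the constraint free closed loop is Schur stable for all positive weights when $p\le2$, report the same for $p=3$, and expect it for longer horizons. Their local analysis of nonlinear vehicles \cite{SKD2} also uses diagonal weights and takes this Schur stability as a hypothesis.

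In \cite[Section 3]{SKD} the diagonal structure is motivated by ease of interpretation, computation and analysis, and its ride comfort term is described as similar to a direct penalty on the accelerations. This suggests that the stability result might extend to other objective functions. The present paper determines how far it does. Throughout, stability refers to the constraint free closed loop, $n$ is the number of following vehicles, and the objective has no cross terms between positions, speeds and accelerations. The contributions are the following.
\begin{itemize}
\item[(1)] The result fails for direct acceleration penalties. For every $n\ge2$ and $p\ge2$ we construct positive weights with an unstable closed loop (Theorem~\ref{thm:direct}). The weights may decay along the horizon at any prescribed rate. Alternatively, all of them except the first-stage acceleration weights may be constant along the horizon.

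\item[(2)] We characterize the penalty structures for which the result holds. Suppose that position, speed and acceleration differences are penalized along the edges of three connected graphs. For each $p\ge3$, stability for all positive weights holds if and only if the three graphs are the same tree (Theorem~\ref{thm:graphs}). Within this class, the model of \cite{SKD} is thus the only one with this property, up to a linear change of coordinates.

\item[(3)] No such example exists without stage dependence. If three positive definite weight matrices are used unchanged at every stage, the closed loop is Schur stable for all $n$ and $p$ (Theorem~\ref{thm:invariant}). The matrices need not commute, so the closed loop does not split into scalar modes. The theorem covers direct acceleration penalties and all connected penalty graphs. Its case $p=1$ shows that the horizon two in (1) is the shortest possible.
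\end{itemize}
To our knowledge these three results are new. Two of the underlying ideas are classical. The instability in (1) is a form of flutter caused by a nonsymmetric stiffness matrix \cite{Kirillov}. The main test trajectory in (3) is a discrete version of the dilation multiplier in Pohozaev's identity \cite{Pohozaev}.

Section~\ref{sec:model} describes the model, and Section~\ref{sec:loop} derives the characteristic equation of the closed loop. Sections~\ref{sec:direct}, \ref{sec:graphs} and \ref{sec:invariant} prove the three theorems in turn. Section~\ref{sec:example} gives a numerical example, and Section~\ref{sec:conclusion} concludes.

\section{Vehicle Dynamics, Objective Functions, and Penalty Graphs}\label{sec:model}

We use the model of \cite{SKD}. Vehicle $0$ is the uncontrolled leader, and vehicles $1,\dots,n$ are CAVs. With sampling time $\tau>0$, their positions, speeds and accelerations satisfy
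\[
x_i(k+1)=x_i(k)+\tau v_i(k)+\tfrac{\tau^2}{2}u_i(k),\qquad v_i(k+1)=v_i(k)+\tau u_i(k).
\]
Let $z_i:=x_{i-1}-x_i-\Delta$ and $z'_i:=v_{i-1}-v_i$, where $\Delta$ is the desired spacing. Let $S$ be the $n\times n$ lower triangular matrix of ones. At time $k$ the controller minimizes
\begin{equation}\label{eq:original}
\sum_{s=1}^p\Big(|z(k+s)|^2_{Q_{z,s}}+|z'(k+s)|^2_{Q_{z',s}}+\tau^2|S^{-1}u(k+s-1)|^2_{Q_{w,s}}\Big)
\end{equation}
and applies the first input. Here $|x|_Q^2:=x^*Qx$, and the weight matrices are real symmetric and positive semidefinite (PSD). We write PD for positive definite. The acceleration of the leader enters the closed loop as an additive input and does not affect the closed loop matrix, so we set it to zero.

\medskip\noindent{\bf Normalized coordinates.}
Let $y_i:=x_i-x_0+i\Delta$, so that $y_0=0$ and $z=-S^{-1}y$. From now on, $v_i$ stands for $\tau(v_i-v_0)$ and $u_i$ for $\tau^2u_i$, and stages are counted from the current time. The dynamics and the objective become
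\begin{gather}
y(s+1)=y(s)+v(s)+\tfrac12u(s),\qquad v(s+1)=v(s)+u(s),\label{eq:dyn}\\
J=\sum_{s=1}^p\Big(|y(s)|^2_{Q_s}+|v(s)|^2_{C_s}+|u(s-1)|^2_{R_s}\Big),\label{eq:J}
\end{gather}
where
\[
Q_s=S^{-T}Q_{z,s}S^{-1},\qquad C_s=\tau^{-2}S^{-T}Q_{z',s}S^{-1},\qquad R_s=\tau^{-2}S^{-T}Q_{w,s}S^{-1}.
\]
We call the weights \emph{regular} if $J$ is strictly convex in the inputs. This holds whenever every $R_s$ is PD. For regular weights the minimizer is a linear function of the initial state. The \emph{closed loop matrix} $\Ac$ maps $(y(0),v(0))$ to the optimal $(y(1),v(1))$, and it depends continuously on regular weights. We say that $\Ac$ is \emph{Schur stable} if its spectral radius is less than one, and \emph{unstable} if its spectral radius is greater than one.

\medskip\noindent{\bf Penalty graphs.}
Let $\G_x,\G_v,\G_a$ be simple undirected graphs on $\{0,1,\dots,n\}$. We assume:
\begin{itemize}
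\item[{\bf A.1}] Each of $\G_x,\G_v,\G_a$ is connected.
\end{itemize}
The weights are \emph{admissible} for these graphs if, for each $s$,
\[
|y|^2_{Q_s}=\sum_{ij\in\G_x}\alpha^s_{ij}(y_i-y_j)^2,\quad
|v|^2_{C_s}=\sum_{ij\in\G_v}\beta^s_{ij}(v_i-v_j)^2,\quad
|u|^2_{R_s}=\sum_{ij\in\G_a}\zeta^s_{ij}(u_i-u_j)^2,
\]
where the sums run over edges, all coefficients are positive, and $y_0=v_0=u_0=0$. Under {\bf A.1}, admissible weight matrices are PD. The diagonal weights of \cite{SKD} correspond to taking all three graphs equal to the path $0,1,\dots,n$. Direct acceleration penalties correspond to taking $\G_a$ to be the star centered at $0$.

\begin{remark}\label{rem:constraints}
The controller of \cite{SKD} also imposes acceleration, speed and safety distance constraints. Suppose the leader has constant speed and these constraints hold strictly at the desired formation. Near that formation the unconstrained minimizer is feasible, so the constrained closed loop coincides with the linear one. Schur stability of $\Ac$ then gives local exponential stability, and an unstable $\Ac$ makes the formation unstable in the sense of Lyapunov. We make no global claim about the constrained closed loop.
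\end{remark}

\section{The Closed Loop Dynamics}\label{sec:loop}

Fix regular weights. Let $\Phi(y,v)$ be the minimum of $J-|u(0)|^2_{R_1}$ over $u(1),\dots,u(p-1)$, given $(y(1),v(1))=(y,v)$. This is a PSD quadratic form that does not depend on $R_1$. Write
\[
\Phi(y,v)=y^TP_{11}y+2y^TP_{12}v+v^TP_{22}v,\qquad
K:=\tfrac12P_{11}+P_{12}^T,\qquad D:=\tfrac12P_{12}+P_{22}.
\]
The applied input minimizes $|u(0)|^2_{R_1}+\Phi(y(1),v(1))$. It is therefore the unique solution of
\begin{equation}\label{eq:foc}
R_1u(0)+Ky(1)+Dv(1)=0.
\end{equation}
Thus $R_1$, $K$ and $D$ play the roles of mass, stiffness and damping. For $\re\sigma\ge0$, define
\[
N(\sigma):=\frac{R_1}{\sigma+1/2}+\sigma K+D.
\]

\begin{lemma}\label{lem:char}
Suppose the weights are regular.
\begin{itemize}
\item[(i)] If $\det N(\sigma)=0$ for some $\sigma$ with $\re\sigma>0$, then $\Ac$ is unstable.
\item[(ii)] If $K$ is invertible and $\det N(\sigma)\neq0$ whenever $\re\sigma\ge0$, then $\Ac$ is Schur stable.
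\end{itemize}
\end{lemma}

\begin{proof}
We use the substitution $\lambda=(\sigma+\frac12)/(\sigma-\frac12)$. It gives $\sigma(\lambda-1)=(\lambda+1)/2$ and $1-1/\lambda=1/(\sigma+\frac12)$. Moreover, $|\lambda|-1$ has the same sign as $\re\sigma$.

(i) The matrix $N(\frac12)$ is half the Hessian of $|u(0)|^2_{R_1}+\Phi$ in $u(0)$, so it is PD and $\sigma\ne\frac12$. Let $N(\sigma)e=0$ with $e\neq0$. The input $(\lambda-1)e$ moves the state $(\sigma e,e)$ to $\lambda(\sigma e,e)$, and the left side of \eqref{eq:foc} equals $\lambda N(\sigma)e=0$. Hence $\lambda$ is an eigenvalue of $\Ac$ with $|\lambda|>1$.

(ii) Let $(y,v)$ be an eigenvector whose eigenvalue satisfies $|\lambda|\ge1$. By \eqref{eq:dyn}, $u(0)=(\lambda-1)v$ and $(\lambda-1)y=(\lambda+1)v/2$. If $\lambda=1$, then $v=u(0)=0$, and \eqref{eq:foc} gives $Ky=0$ with $y\ne0$. Otherwise $y=\sigma v$ with $v\ne0$ and $\re\sigma\ge0$, and \eqref{eq:foc} gives $N(\sigma)v=0$. Both cases contradict the hypotheses.
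\end{proof}

For $e\in\R^n$, let $X_se$ be the position $y(s)$ on the trajectory that attains $\Phi(e/2,e)$. Thus $X_s$ is the planned response at stage $s$ to a first input applied at equilibrium.

\begin{lemma}\label{lem:K}
For regular weights, $K=\sum_{s=1}^pX_s^TQ_s$.
\end{lemma}

\begin{proof}
We have $K^Te=\frac12\nabla_y\Phi(e/2,e)$. Since the later inputs are optimal, this gradient may be computed with those inputs held fixed. Adding a vector to $y(1)$ then adds it to every $y(s)$ and leaves the speeds unchanged. Hence $K^Te=\sum_sQ_sX_se$.
\end{proof}

We also need the following elementary fact about decoupled weights. It is stated for $p\le3$ in \cite{SKD} and anticipated there for larger $p$. We include a proof to keep the paper self-contained.

\begin{proposition}\label{prop:diagonal}
Let $p\ge1$. Suppose that $Q_1$ and all $R_s$ are PD, and that one invertible change of coordinates makes all the forms $Q_s,C_s,R_s$ diagonal. Then $\Ac$ is Schur stable.
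\end{proposition}

\begin{proof}
The change of coordinates preserves \eqref{eq:dyn}, so we may assume $n=1$. Suppose the optimal cost from some stage onward is the PSD form $ay^2+2byv+cv^2$ with $b\ge0$. Minimizing over the preceding input, whose weight is $\zeta>0$, gives a PSD form with mixed coefficient
\[
b'=a+b-\frac{(a/2+b)(a/2+3b/2+c)}{\zeta+a/4+b+c}
=\frac{\zeta(a+b)+(ac-b^2)/2}{\zeta+a/4+b+c}\ge0.
\]
The stage costs have no mixed term, and $b=0$ at stage $p$. By induction $P_{12}\ge0$, so $K>0$ and $D\ge0$. Hence $(\sigma+\frac12)N(\sigma)$ is a quadratic polynomial with positive coefficients. Its roots have negative real parts, and Lemma~\ref{lem:char}(ii) applies.
\end{proof}

\section{Instability under Direct Acceleration Penalties}\label{sec:direct}

In this section we keep the diagonal spacing and speed weights of \cite{SKD} and change only the ride comfort term. Consider the objective
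\begin{equation}\label{eq:direct}
J=\sum_{i=1}^n\zeta_i\,u_i(0)^2+\sum_{s=2}^pr_s\sum_{i=1}^nu_i(s-1)^2
+\sum_{s=1}^p\sum_{i=1}^n\Big(a_s\alpha_i\,z_i(s)^2+b_s\beta_i\,z'_i(s)^2\Big),
\end{equation}
where $z_i=y_{i-1}-y_i$ and $z_i'=v_{i-1}-v_i$. The sequences $(a_s)$, $(b_s)$ and $(r_s)$ describe how the weights vary along the horizon. They also absorb the powers of $\tau$, so the next theorem holds for every sampling time.

\begin{theorem}\label{thm:direct}
Let $n\ge2$ and $p\ge2$. Let positive numbers $a_1,\dots,a_p$, $b_1,\dots,b_p$, $r_2,\dots,r_p$ and $M_0$ be given. Then there exist $\alpha_i,\beta_i>0$ and $\zeta_i\ge M_0$, $i=1,\dots,n$, such that the closed loop matrix of \eqref{eq:direct} is unstable.
\end{theorem}

\begin{proof}
The matrices $X_s$, $K$ and $D$ do not depend on $\zeta$. Since $r_s>0$, they are continuous in $\alpha,\beta\ge0$. We first choose $\alpha$ and $\beta$ so that $K_{12}$ and $K_{21}$ have opposite signs, and then choose $\zeta$.

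\emph{Step 1.} Start with $\alpha=0$ and $\beta=(0,1,0,\dots,0)$. In the problem that defines $\Phi$, the sum $v_1+v_2$ and the speeds $v_3,\dots,v_n$ then stay constant. The difference $d:=v_1-v_2$ minimizes
\[
\sum_{s=2}^p\Big(b_s\,d(s)^2+\tfrac{r_s}{2}\big(d(s)-d(s-1)\big)^2\Big).
\]
The optimal cost from stage $s\ge2$ onward has the form $\pi_sd(s)^2$ with $\pi_s\ge b_s>0$. Hence $d(s)=\theta_sd(s-1)$, where $\theta_s=r_s/(r_s+2\pi_s)\in(0,1)$.

It follows that $X_s$ is block diagonal with a leading $2\times2$ block. This block has the eigenvalue $s-\frac12$ on $(1,1)^T$. On $(1,-1)^T$ it has an eigenvalue in $(0,s-\frac12]$, which is less than $s-\frac12$ when $s\ge2$. Since $p\ge2$, the leading block of $G:=\sum_sa_sX_s^T$ is
\[
\begin{bmatrix}g&g'\\ g'&g\end{bmatrix}\qquad\text{with }0<g'<g.
\]

\emph{Step 2.} Let $\kappa:=g/g'$ and $\gamma:=g-g'$, and take $\alpha=\varepsilon(\kappa,1,0,\dots,0)$. By Lemma~\ref{lem:K}, as $\varepsilon\downarrow0$ the leading block of $K/\varepsilon$ tends to
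\[
\begin{bmatrix}g&g'\\ g'&g\end{bmatrix}
\begin{bmatrix}\kappa+1&-1\\-1&1\end{bmatrix}
=\begin{bmatrix}g\kappa+\gamma&-\gamma\\ g'&\gamma\end{bmatrix}.
\]
Fix a small $\varepsilon>0$. Then replace the zero entries of $\alpha$ and $\beta$ by sufficiently small positive numbers. We obtain positive $\alpha,\beta$ for which
\[
K_{11}>0,\qquad K_{22}>0,\qquad K_{12}<0<K_{21}.
\]

\emph{Step 3.} Let $R_0:=\diag(K_{11},K_{22},1/\eta,\dots,1/\eta)$. As $\eta\downarrow0$, rows $3,\dots,n$ of $R_0^{-1}K$ tend to zero. Its leading block has the nonreal eigenvalues
\[
1\pm\mathrm i\sqrt{-K_{12}K_{21}/(K_{11}K_{22})}.
\]
We can therefore fix $\eta>0$ such that $R_0^{-1}K$ has a nonreal eigenvalue $\mu$. The equation $\xi^2=-1/\mu$ has a root $\xi_0$ with $\re\xi_0>0$.

Now set $\diag(\zeta)=R_1=M^2R_0$. As $M\to\infty$,
\[
\frac1MN(M\xi)=\frac{R_0}{\xi+1/(2M)}+\xi K+\frac DM\ \longrightarrow\ \frac{R_0}{\xi}+\xi K,
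\]
locally uniformly on $\re\xi>0$. The determinant of the limit vanishes at $\xi_0$ and is not identically zero. By Hurwitz's theorem, $\det N$ has a zero with positive real part for all large $M$. Lemma~\ref{lem:char}(i) shows that $\Ac$ is unstable, and $\zeta_i\ge M_0$ once $M$ is large.
\end{proof}

\begin{remark}
The signs in Step 2 have a simple meaning. If vehicle 2 is too far forward, vehicle 1 accelerates to make room. If vehicle 1 is too far forward, vehicle 2 brakes although its own gap is too large, because vehicle 1 will soon have to brake and speed differences are penalized. Step 3 tunes the two vehicles to the same natural frequency, and this nonreciprocal interaction then feeds a growing oscillation.
\end{remark}

\begin{remark}
The profiles in Theorem~\ref{thm:direct} may follow the power laws recommended in \cite[Section 5]{SKD} or decay faster. They may also be constant, in which case only the first-stage acceleration weights differ from the others. The Hessian of \eqref{eq:direct} couples only adjacent vehicles, as in \cite{SKD}, so the instability involves no long range coupling.
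\end{remark}

\section{Characterization of the Stabilizing Penalty Graphs}\label{sec:graphs}

We now consider arbitrary penalty graphs. We first construct three examples in dimension two. We then show that every triple of graphs other than a common tree contains one of them.

\subsection{Three Examples in Dimension Two}

Let $n=2$. Define $J_1$ and $J_2$ for $p=2$, and $J_3$ for $p=3$, by
\begin{align*}
J_1&:=12u_1(0)^2+\big(y_1(1)-y_2(1)\big)^2+12H,\\
J_2&:=12u_1(0)^2+y_2(1)^2+12H,\\
J_3&:=12u_1(0)^2+y_2(1)^2+19H',
\end{align*}
where
\begin{align*}
H&:=4y_1(2)^2+\big(v_1(2)-v_2(2)\big)^2+u_2(1)^2,\\
H'&:=\big(y_1(3)-y_2(3)\big)^2+v_1(2)^2+v_1(3)^2+u_2(1)^2+u_2(2)^2.
\end{align*}

\begin{lemma}\label{lem:examples}
Each of $J_1,J_2,J_3$ has regular weights and an unstable closed loop matrix.
\end{lemma}

\begin{proof}
We use the identity $\min_\xi\big[(L+m^T\xi)^2+\xi^T\xi\big]=L^2/(1+m^Tm)$, and we write $(y,v)$ for the state at stage one.

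In $H$, the quantities $\xi_1=v_1(2)-v_2(2)$ and $\xi_2=u_2(1)$ are affine coordinates for $u(1)$, and $2y_1(2)=2y_1+v_1+v_2+\xi_1+\xi_2$. Hence
\[
\min 12H=4(2y_1+v_1+v_2)^2.
\]
In $H'$, the quantities $v_1(2),v_1(3),u_2(1),u_2(2)$ are affine coordinates for $(u(1),u(2))$, and
\[
y_1(3)-y_2(3)=y_1-y_2+\tfrac12v_1-2v_2+v_1(2)+\tfrac12v_1(3)-\tfrac32u_2(1)-\tfrac12u_2(2).
\]
Here $1+m^Tm=19/4$, so
\[
\min19H'=4\big(y_1-y_2+\tfrac12v_1-2v_2\big)^2.
\]
The first two terms of each $J_j$ are strictly convex in $u(0)$, and the last term is strictly convex in the later inputs. Thus the weights are regular.

In each case $\Phi=(q^Ty)^2+4(a^Ty+b^Tv)^2$ for some $q,a,b\in\R^2$. Therefore
\[
N(\sigma)=\frac{\diag(12,0)}{\sigma+1/2}+\frac\sigma2qq^T+4\Big(\frac a2+b\Big)(\sigma a+b)^T.
\]
Expanding the determinants gives the following.
\[
\begin{array}{c|ccc|l}
 &q^T&a^T&b^T&(\sigma+\frac12)\det N(\sigma)\\ \hline
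J_1&(1,-1)&(2,0)&(1,1)&6(\sigma+2)(2\sigma^2-\sigma+4)\\
J_2&(0,1)&(2,0)&(1,1)&8(\sigma+2)(\sigma^2-\sigma+3)\\
J_3&(0,1)&(1,-1)&(\frac12,-2)&\frac12(4\sigma^3+4\sigma^2+253\sigma+480)
\end{array}
\]
The first two polynomials have roots with real parts $\frac14$ and $\frac12$, respectively. The third has two roots in the open right half plane by the Routh criterion, since $4\cdot253<4\cdot480$. The result follows from Lemma~\ref{lem:char}(i).
\end{proof}

\subsection{General Penalty Graphs}

\begin{theorem}\label{thm:graphs}
Suppose {\bf A.1} holds and $p\ge3$. Then $\Ac$ is Schur stable for all admissible weights if and only if $\G_x=\G_v=\G_a$ and this graph is a tree. In every other case, some admissible weights make $\Ac$ unstable. If $\G_v$ and $\G_a$ are not one and the same tree, such weights also exist for $p=2$.
\end{theorem}

\begin{proof}
Suppose the three graphs are the same tree. The differences along its $n$ edges are coordinates on $\R^n$, and all admissible weights are diagonal in them. Proposition~\ref{prop:diagonal} gives Schur stability.

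Now suppose that the three graphs are not the same tree. One of the following two cases occurs.

\smallskip\noindent{\bf Case (a):} there are a spanning tree $T$ of $\G_a$ and an edge $f$ of $\G_v$ that is not in $T$.

\smallskip\noindent{\bf Case (b):} $\G_v=\G_a=T$ is a tree, and $\G_x$ has an edge $f$ that is not in $T$.

\smallskip\noindent
Indeed, if (a) fails, the connected graph $\G_v$ is contained in, and hence equal to, every spanning tree of $\G_a$. Then $\G_a=\G_v$ is a tree. The connected graph $\G_x$ differs from this tree, so (b) holds. It suffices to construct unstable admissible weights for $p\ge2$ in Case (a) and for $p\ge3$ in Case (b).

\emph{Step 1: reduction to three groups of vehicles.} The path in $T$ between the ends of $f$ has at least two edges. Delete two of them, $e_1$ and $e_2$. This splits $T$ into three components. Label them $U_0,U_1,U_2$ so that $e_j$ joins $U_0$ to $U_j$; then $f$ joins $U_1$ to $U_2$.

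Let $Y\subseteq\R^n$ consist of the vectors $y$ which, together with $y_0=0$, are constant on each component. This subspace has the coordinates
\[
\bar y_1:=y(U_1)-y(U_0),\qquad \bar y_2:=y(U_2)-y(U_0).
\]
On $Y$, the difference along an edge between two components equals $\bar y_1$, $\bar y_2$ or $\bar y_1-\bar y_2$, up to sign. We call this form the \emph{type} of the edge. The edges $e_1,e_2,f$ have these three types, in this order. Since $\G_x$ is connected, it has edges of at least two types.

\emph{Step 2: placing an example on the graphs.} In Case (a), after exchanging the labels $1$ and $2$ if necessary, $\G_x$ has an edge of type $\bar y_1$ and an edge of type $\bar y_1-\bar y_2$ or $\bar y_2$. Put position weights on these two edges, a speed weight on $f$, and acceleration weights on $e_1,e_2$. For trajectories in $Y$, this realizes $J_1$ or $J_2$, respectively, in the coordinates $\bar y$.

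In Case (b), after exchanging the labels if necessary, $\G_x$ contains $f$ and an edge of type $\bar y_2$. Put position weights on these two edges, speed weights on $e_1$, and acceleration weights on $e_1,e_2$. This realizes $J_3$.

If $p$ exceeds the horizon of the example, give $e_1$ and $e_2$ the acceleration weight one at each remaining stage. These inputs affect no other term, so the first optimal input of the example is unchanged. Finally, give every other edge of $T$ the acceleration weight $M>0$ at every stage. All weights not mentioned are zero.

\emph{Step 3: passing to the limit.} On the space $(\R^n)^p$ of input sequences, the Hessian of the objective is $W_0+MW_1$. Here $W_0$ and $W_1$ are PSD, the kernel of $W_1$ is $Y^p$, and $W_0$ is PD on $Y^p$ by Lemma~\ref{lem:examples}. Hence the weights are regular. Block inversion with respect to $Y^p$ and its orthogonal complement shows that, as $M\to\infty$, the optimal feedback converges to that of the problem with all inputs restricted to $Y$.

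The limiting closed loop matrix leaves $Y\times Y$ invariant and acts there as the closed loop matrix of the example. It is unstable by Lemma~\ref{lem:examples}, so $\Ac$ is unstable for some finite $M$. By continuity, it remains unstable when all zero edge weights are replaced by sufficiently small positive numbers. The resulting weights are admissible.
\end{proof}

\begin{remark}
Let $n\ge2$ and start from the model of \cite{SKD}. Adding a single speed or acceleration penalty between two nonadjacent vehicles, one of which may be the leader, destroys stability for some positive weights at every $p\ge2$. Adding a single position penalty of this kind does so at every $p\ge3$.
\end{remark}

\section{Stability under Stage Invariant Weights}\label{sec:invariant}

All of the preceding examples use weights that vary along the horizon. We now show that this is unavoidable. Three quadratic forms generally cannot be diagonalized together, so Proposition~\ref{prop:diagonal} does not apply. Instead, we assume that $\Ac$ has an eigenvalue on the unit circle and test the optimality of the plan against a carefully chosen variation. The position, speed and acceleration terms of the first variation turn out to be nonnegative separately, so no relation between the three matrices is needed.

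\begin{theorem}\label{thm:invariant}
Let $n\ge1$, $p\ge1$ and $\tau>0$. Suppose that in \eqref{eq:original} we have $Q_{z,s}=Q_z$, $Q_{z',s}=Q_{z'}$ and $Q_{w,s}=Q_w$ for all $s$, where $Q_z$ and $Q_w$ are PD and $Q_{z'}$ is PSD. Then $\Ac$ is Schur stable.
\end{theorem}

\begin{proof}
In normalized coordinates the weights are $Q,C,R$, with $Q,R$ PD and $C$ PSD. The set of such triples is convex, and the spectral radius of $\Ac$ is continuous on it. At $(I,I,I)$ the spectral radius is less than one by Proposition~\ref{prop:diagonal}. It therefore suffices to show that $\Ac$ never has an eigenvalue of modulus one.

In this proof, subscripts denote stages and vectors lie in $\mathbb C^n$. The trajectories of \eqref{eq:dyn} correspond one to one to arbitrary sequences $c_0,\dots,c_{p+1}$ through
\begin{equation}\label{eq:spline}
y_s=\tfrac12(c_s+c_{s+1}),\qquad v_s=c_{s+1}-c_s,\qquad u_s=v_{s+1}-v_s.
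\end{equation}
The state at stage $s$ corresponds to the pair $(c_s,c_{s+1})$. Write $\langle a,b\rangle_Q:=\re(a^*Qb)$, and similarly for $C$ and $R$.

Suppose $\lambda=e^{\mathrm i\theta}$ is an eigenvalue of $\Ac$. Let $(c_s)$ be the optimal plan from an eigenvector, defined for complex states by linearity. Then
\[
c_0=\bar\lambda c,\qquad c_1=c,\qquad c_2=\lambda c\qquad\text{for some }c\ne0.
\]
Let $(\wh c_s)$ be any sequence with $\wh c_0=\wh c_1=0$, and define $\wh y_s,\wh v_s,\wh u_s$ from it by \eqref{eq:spline}. Optimality of the real and imaginary parts of the plan gives
\begin{equation}\label{eq:variation}
F_y+F_v+F_u=0,
\end{equation}
where
\[
F_y:=\sum_{s=1}^p\langle\wh y_s,y_s\rangle_Q,\qquad
F_v:=\sum_{s=1}^p\langle\wh v_s,v_s\rangle_C,\qquad
F_u:=\sum_{s=0}^{p-1}\langle\wh u_s,u_s\rangle_R.
\]
Put $t:=\cos\theta$ and $h:=1-t$. We record that
\begin{equation}\label{eq:initial}
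\begin{gathered}
y_1-y_0=\mathrm i\sin\theta\,c,\qquad v_1=(-h+\mathrm i\sin\theta)c,\qquad u_0=-2hc,\\
\langle y_0,y_1\rangle_Q=\tfrac12t(1+t)|c|^2_Q,\qquad \langle v_0,v_1\rangle_C=2th|c|_C^2.
\end{gathered}
\end{equation}

\medskip\noindent{\bf Case (i): $t\ge\frac12$.}
Let $\omega:=1+\mathrm ip\sin\theta$ and $\delta:=2h/p$. Set $\wh c_0:=0$ and
\[
\wh c_s:=(p+1-s)(y_{s-1}-y_s)+\omega c_s-\big(1-\delta(s-1)\big)c,\qquad s=1,\dots,p+1.
\]
Here and below, a term whose index lies beyond the horizon has coefficient zero and is omitted. By \eqref{eq:initial}, $\wh c_1=0$. Let $\phi_s:=1-\delta(s-\frac12)$. Using \eqref{eq:spline} and $y_{s+1}-y_s=\frac12(v_s+v_{s+1})$, we obtain
\begin{align*}
\wh y_s&=\tfrac12\big[(p+1-s)y_{s-1}-y_s-(p-s)y_{s+1}\big]+\omega y_s-\phi_sc, &&1\le s\le p,\\
\wh v_s&=\tfrac12\big[(p+1-s)v_{s-1}+v_s-(p-s)v_{s+1}\big]+\omega v_s+\delta c, &&1\le s\le p,\\
\wh u_s&=\tfrac12\big[(p+1-s)u_{s-1}+2u_s-(p-1-s)u_{s+1}\big]+\omega u_s, &&1\le s\le p-1,\\
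\wh u_0&=\wh v_1=-\tfrac p2u_0-\tfrac{p-1}2u_1+(1+\omega)v_1+\delta c.
\end{align*}

\emph{Position terms.} The products of neighboring terms telescope, and $\re\omega=1$. Hence
\[
F_y=\frac p2\langle y_0,y_1\rangle_Q+\sum_{s=1}^p\Big(\tfrac12|y_s|_Q^2-\phi_s\langle c,y_s\rangle_Q\Big)
\ge\frac12\Big(\frac{p\,t(1+t)}2-\sum_{s=1}^p\phi_s^2\Big)|c|^2_Q.
\]
By convexity,
\[
\sum_{s=1}^p\phi_s^2\le\int_0^p(1-\delta x)^2\,dx=p\big(1-2h+\tfrac43h^2\big).
\]
Also $\frac12t(1+t)=1-\frac32h+\frac12h^2$. Since $0\le h\le\frac12$, it follows that
\[
F_y\ge\frac{ph(3-5h)}{12}\,|c|^2_Q\ge0.
\]

\emph{Speed terms.} The same telescoping gives
\[
F_v=\frac p2\langle v_0,v_1\rangle_C+\sum_{s=1}^p\Big(\tfrac32|v_s|_C^2+\delta\langle c,v_s\rangle_C\Big)
\ge p\Big(th-\frac{\delta^2}6\Big)|c|_C^2\ge0,
\]
because $\delta^2/6\le2h^2/3\le h/3\le th$.

\emph{Acceleration terms.} By \eqref{eq:initial} and $\sin^2\theta=h(1+t)$,
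\[
\langle(1+\omega)v_1,u_0\rangle_R=\Big(1+\frac{p(1+t)}2\Big)|u_0|_R^2,\qquad
\langle\delta c,u_0\rangle_R=-\frac1p|u_0|_R^2.
\]
For $0\le s\le p-2$, the coefficient of $\langle u_s,u_{s+1}\rangle_R$ in $F_u$ is $\frac12(p-s)-\frac12(p-1-s)=\frac12$. Therefore
\[
F_u=\Big(\frac{pt}2+1-\frac1p\Big)|u_0|_R^2+2\sum_{s=1}^{p-1}|u_s|^2_R+\frac12\sum_{s=0}^{p-2}\langle u_s,u_{s+1}\rangle_R
\ \ge\ \frac14\sum_{s=0}^{p-1}|u_s|_R^2.
\]
For $p=1$ the inequality follows from $t/2\ge\frac14$. For $p\ge2$ the first coefficient is at least one, and we use $2|\langle a,b\rangle_R|\le|a|_R^2+|b|_R^2$.

Since $R$ is PD, \eqref{eq:variation} now forces $u_s=0$ for all $s$. From $u_0=-2hc$ we get $h=0$. Thus $\lambda=1$, and $v_s=0$ and $y_s=c$ for all $s$. Apply \eqref{eq:variation} once more, with $\wh c_0=0$ and $\wh c_s=(s-1)c$ for $s\ge1$. This gives $\sum_{s=1}^p(s-\frac12)|c|_Q^2=0$, which is impossible because $Q$ is PD.

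\medskip\noindent{\bf Case (ii): $t<\frac12$.}
Let $d:=(1+t)/2\in[0,\frac34)$, and take
\[
\wh c_0=\wh c_1=0,\qquad\wh c_2=(\lambda-d)c,\qquad\wh c_s=c_s\quad(s\ge3).
\]
Then $2\wh y_1=\wh v_1=\wh u_0=(\lambda-d)c$, so that
\[
\langle\wh y_1,y_1\rangle_Q=\tfrac12d(1-d)|c|_Q^2,\qquad
\langle\wh v_1,v_1\rangle_C=h(1+d)|c|_C^2,\qquad
\langle\wh u_0,u_0\rangle_R=h^2|c|^2_R.
\]
Whenever the indices lie within the horizon, we also have
\[
\wh y_2=y_2-\tfrac d2c,\qquad\wh v_2=v_2+dc,\qquad\wh u_1=u_1+tc,\qquad\wh u_2=u_2-dc.
\]
All later terms of the variation equal those of the plan, so they contribute nonnegative amounts. The inequality $\langle a+e,a\rangle\ge-\frac14|e|^2$ yields, for every $p\ge1$,
\begin{align*}
F_y&\ge\Big(\frac{d(1-d)}2-\frac{d^2}{16}\Big)|c|_Q^2=\frac{d(8-9d)}{16}|c|_Q^2\ge0,\\
F_v&\ge\Big(h(1+d)-\frac{d^2}4\Big)|c|_C^2\ge0,\\
F_u&\ge\Big(h^2-\frac{t^2}4-\frac{d^2}4\Big)|c|_R^2=\frac{15-34t+11t^2}{16}|c|_R^2>0.
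\end{align*}
The second line uses $h>\frac12$. In the third line, the polynomial is decreasing for $t\le\frac12$ and equals $\frac34$ at $t=\frac12$. These bounds contradict \eqref{eq:variation}, which completes the proof.
\end{proof}

\begin{remark}
Theorem~\ref{thm:direct} with constant profiles shows that the hypothesis cannot be relaxed to allow an arbitrary PD first-stage matrix $Q_{w,1}$. This remains so for every $n\ge2$ and $p\ge2$ even if $Q_{w,1}$ is required to dominate the later acceleration weights.
\end{remark}

\section{A Numerical Example}\label{sec:example}

The instability can be checked in exact arithmetic. Take $n=2$, $p=2$ and $\tau=1$. In the original variables, the objective $J_1$ of Section~\ref{sec:graphs} is
\[
12\,u_1(k)^2+z_2(k+1)^2+48\,z_1(k+2)^2+12\,z_2'(k+2)^2+12\,u_2(k+1)^2.
\]
It contains only spacing errors, relative speeds of adjacent vehicles, and direct acceleration penalties. Minimizing it gives the feedback
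\[
u=-\frac1{20}\begin{bmatrix}4&-2\\28&6\end{bmatrix}y-\frac1{20}\begin{bmatrix}5&-1\\45&23\end{bmatrix}v.
\]
The eigenvalues of $\Ac$ are $0$, $3/5$ and $(7\pm\mathrm i\sqrt{31})/8$. The spectral radius is $\sqrt5/2\approx1.118$, so the oscillation grows by about $12\%$ per sample.

Now give all missing weights small positive values. The closed loop stays unstable by continuity. If each $u_2^2$ is then replaced by $(u_1-u_2)^2$, as in \cite{SKD}, it becomes Schur stable by Proposition~\ref{prop:diagonal}. If the direct penalties are kept and the weights of the two stages are replaced by their average, it becomes Schur stable by Theorem~\ref{thm:invariant}.

\section{Conclusion}\label{sec:conclusion}

This paper locates the limits of the weight independent stability found in \cite{SKD} for the constraint free closed loop. For horizons of at least three and connected penalty graphs, arbitrary positive stage dependent weights are guaranteed to be stabilizing exactly when positions, speeds and accelerations are compared along the same tree. With direct acceleration penalties the guarantee fails from horizon two on, however fast the weights are required to decay. In contrast, all positive definite weights that are constant along the horizon are stabilizing, at every horizon.

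Two questions remain open. Theorem~\ref{thm:graphs} does not decide the case $p=2$ in which $\G_v=\G_a$ is a tree and $\G_x$ differs from it. We also do not know whether Theorem~\ref{thm:invariant} extends to three fixed matrices multiplied by one common stage dependent factor, such as a discount.

\end{document}
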